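# Computing Optimal Non-Adaptive Policies for *k*-of-*n* Function Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are costly to observe, a classifier should acquire only those it needs to determine its prediction. Stochastic Boolean function evaluation models this task, and $k$-of-$n$ functions, which include majority votes, are one of its basic cases. Optimal adaptive policies for them have been known for four decades. For non-adaptive policies, which fix the order of the tests in advance, the best known algorithms are a $2$-approximation for general costs and an approximation scheme for unit costs. The complexity of finding an optimal order has remained open in both settings. We settle both. With general costs, the problem is NP-hard, already for the majority function. With unit costs, it can be solved exactly in polynomial time. Our algorithm relaxes orders to interlacing patterns and uses a weighted version of the Lovász extension.

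## 1 Introduction

Stochastic Boolean function evaluation (SBFE) is a standard model of prediction with costly attributes (Kaplan et al., 2005; Deshpande et al., 2016). A known Boolean function is to be evaluated on an unknown input whose coordinates are independent. Reading a coordinate has a cost, and testing stops once the value of the function is certain. The goal is to minimize the expected cost. Ünlüyurt (2025) surveys the area.

A $k$-of-$n$ function equals one when at least $k$ of its $n$ inputs do. It describes, for example, a diagnostic checklist or the vote of an ensemble. If each test can be chosen after seeing the previous outcomes, an optimal policy is computable in polynomial time for arbitrary costs (Ben-Dov, 1981; Salloum and Breuer, 1984).

Often, however, the order of the tests has to be fixed beforehand, and only the stopping time depends on the data. For such *non-adaptive* policies, Gkenosis et al. (2018) gave a $2$-approximation, and Grammel et al. (2022) gave a $3/2$-approximation for unit costs. Both factors are tight against the adaptive optimum (Nielsen et al., 2025; Plank and Schewior, 2024). Comparing directly with the best order, Nielsen et al. (2025) obtained a polynomial-time approximation scheme (PTAS) for unit costs. They point out that it is not known whether computing an optimal order is NP-hard, and that few techniques exist for proving hardness of SBFE problems. An exact algorithm is known for the related unit-cost unanimous vote problem (Keles et al., 2025), but to our knowledge none was known for $k$-of-$n$ functions.

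**Contributions.** We first show, in Section 3, that computing an optimal order is NP-hard, even for majority. Fixing the order in advance thus turns a tractable problem into a hard one.

We then show, in Section 4, that this hardness requires unequal costs. With unit costs, an optimal order can be computed in polynomial time for all probabilities and all $k$. This replaces the PTAS of Nielsen et al. (2025) by an exact algorithm. The degree of our polynomial is very large, so the result is one of complexity rather than of practice.

## 2 Preliminaries and notations

An instance consists of a threshold $k\in[n]$ and $n$ independent Bernoulli variables, with rational probabilities $p_i=1-q_i\in(0,1)$ and rational costs $c_i\ge 0$. Let $z=n-k+1$. The variables are tested in an order $\sigma$ until $k$ ones or $z$ zeros have been seen.

We identify a set of variables with the list of its probabilities. For any finite list $Z$ of numbers in $(0,1)$, let $X_Z$ be a sum of independent Bernoulli variables with these parameters, and let $Y_Z=|Z|-X_Z$. We write $Z+u$ for the list with $u$ appended, and set

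$$F_1(Z)=\Pr(X_Z\ge k),\qquad F_0(Z)=\Pr(Y_Z\ge z),\qquad \phi=F_1+F_0 .$$

With $S_l=\{\sigma(1),\dots,\sigma(l)\}$, the *ordering problem* is to minimize

$$C(\sigma)=\sum_{l=1}^n c_{\sigma(l)}\bigl(1-\phi(S_{l-1})\bigr). \tag{1}$$

The cost of a given order is computable in polynomial time by dynamic programming.

Let $A(Z)=\Pr(X_Z=k-1)$, $B(Z)=\Pr(Y_Z=z-1)$ and $D=A-B$. Conditioning on the new variable gives

$$\phi(Z+u)=\phi(Z)+uA(Z)+(1-u)B(Z). \tag{2}$$

Thus $\phi(Z+u)$ is affine in $u$, with slope $D(Z)$. If $i$ has predecessor set $Z$ and is immediately followed by $j$, then exchanging $i$ and $j$ decreases $C$ by

$$A(Z)(c_ip_j-c_jp_i)+B(Z)(c_iq_j-c_jq_i). \tag{3}$$

For $k\in\{1,n\}$, one of these terms always vanishes and sorting is optimal. We therefore assume $k,z\ge2$.

Finally, let $\rho_j(Z)=\Pr(X_Z=j+1)/\Pr(X_Z=j)$ for $0\le j<|Z|$, and $\rho_j(Z)=0$ for $j\ge|Z|$.

**Lemma 1.** *The ratio $\rho_j(Z)$ is nonincreasing in $j$ and nondecreasing in each entry of $Z$. Moreover, $\rho_{j+1}(Z+u)\le\rho_j(Z)\le\rho_j(Z+u)$.*

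*Proof.* Let $e_j$ be the elementary symmetric polynomials of the odds $p/(1-p)$ of the entries of $Z$. For $j\le|Z|$ we have $\rho_j(Z)=e_{j+1}/e_j$, and Newton's inequalities give $e_j^2\ge e_{j-1}e_{j+1}$. With $o=u/(1-u)$, the same inequalities show that $\rho_j(Z+u)=(e_{j+1}+oe_j)/(e_j+oe_{j-1})$ is nondecreasing in $o$. Letting $o\to0$ and $o\to\infty$ gives the last claim. ∎

## 3 NP-hardness of the ordering problem

We reduce from the following NP-complete problem (Garey and Johnson, 1979, problem SP12).

**Definition 2 (Balanced partition).** Given positive integers $a_1,\dots,a_{2m}$ with even sum $2V$, decide whether some $m$ of them sum to $V$.

**Theorem 3.** *Deciding whether $\min_\sigma C(\sigma)\le\tau$ for a given rational $\tau$ is NP-complete, even when $n=2k-1$ and all costs are positive.*

Our instance forces exactly $m$ of the variables encoding the $a_i$ to precede a distinguished variable, the pivot. The cost then involves the product of their probabilities, and a second-order expansion turns this product into a squared subset sum. Arroues-Paykin et al. (2026) use such an expansion to prove hardness of a bandit allocation problem.

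*Proof.* An order is a certificate, so the problem is in NP.

*Construction.* Set

$$\varepsilon=\frac1{16V^3},\qquad \delta=\frac1{4m+8},\qquad w_i=1+\varepsilon a_i,\qquad b_i=1-\varepsilon a_i-\varepsilon^2a_i\Bigl(V-\frac{a_i}2\Bigr),$$

so that $w_i\in[1,2]$ and $b_i\in(0,1]$. For an integer $L\ge2$, let

$$\theta=2^{-L},\qquad M=(2m+3)L,\qquad Q=(2M+1)^{2m}4^{3m+2},\qquad \gamma=4mQ\theta .$$

Take the least $L$ with $\gamma\le\delta\varepsilon^2/8$. It is polynomial in $m+\log V$. With $d_i=2\delta b_i\theta^{m+3}$, the variables are as follows.

| Type | Number | Probability | Cost |
|---|---|---|---|
| coin | $M$ | $2/3$ | $0$ |
| rare variable | $1$ | $\theta^3$ | $0$ |
| item $i$ | $2m$ | $\theta^2w_i$ | $\theta^2w_i+d_i$ |
| pad | $m$ | $\theta$ | $\theta$ |
| pivot $\star$ | $1$ | $1/2$ | $c_\star=1/2-\delta$ |
| filler | $M-m-1$ | $1/2$ | $1$ |

We set $k=M+m+1$, so that $n=2k-1$ and $z=k$. Let $\pi=(2/3)^M$ and $\nu=3^{-M}=\pi\theta^{2m+3}$.

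The ratios $c_j/p_j$ and $c_j/q_j$ are at most $2$ for all variables, and both equal $2$ for fillers. By (3), we may restrict attention to orders that begin with the zero-cost variables and end with the fillers. We call the other $3m+1$ variables *middle* variables, and write $P_j$ for the predecessor set of $j$.

*Estimating the cost.* We have $p_j(1-F_1(Z))=\mathbb E\min(X_{Z+p_j},k)-\mathbb E\min(X_Z,k)$. The sum of $p_j(1-F_1(P_j))$ over the middle variables therefore telescopes, and does not depend on their order. Hence

$$C(\sigma)=C_0+\delta F_1(P_\star)-\sum_{i\text{ item}}d_iF_1(P_i)-\sum_{j\text{ middle}}c_jF_0(P_j), \tag{4}$$

where the constant $C_0$ is computable in polynomial time.

Let $j$ be a middle variable, so that $|P_j|\le k+2m$. If $P_j$ contains $k$ zeros, then at most $2m$ coins are ones. Thus

$$F_0(P_j)\le\nu(2M+1)^{2m}\le Q\nu. \tag{5}$$

If $P_j$ contains $k$ ones, then at most $2m$ coins are zeros, which has probability at most $\pi(M+1)^{2m}$. In addition, the set $I$ of non-coin ones in $P_j$ has at least $m+1$ elements.

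Give the pivot, the pads, the items and the rare variable the *degrees* $0,1,2,3$ respectively. A set $I$ of total degree $e$ consists of ones with probability at most $2^{|I|}\theta^e$, and there are at most $2^{3m+2}$ sets $I$. Any $I$ of size at least $m+1$ has degree at least $m+1$, unless it consists exactly of the pivot and all pads. In that case, reaching $k$ ones requires all coins to be ones.

Call $j$ *late* if it follows the pivot and all pads. We have shown that

$$0\le F_1(P_j)-\tfrac12\pi\theta^m\,\mathbf 1\{j\text{ is late}\}\le Q\pi\theta^{m+1}. \tag{6}$$

Define $\Phi(\sigma)=(C(\sigma)-C_0)/\nu+\delta\sum_i b_i$. Items and pads cost at most $\theta$, so (4)–(6) give

$$\Phi(\sigma)=\frac{\delta F_1(P_\star)-c_\star F_0(P_\star)}{\nu}+\delta\sum_{i\text{ item, not late}}b_i-\xi, \tag{7}$$

where $0\le\xi\le4m\delta Q\theta+3mQ\theta\le\gamma$.

*Position of the pivot.* Let $E$ be the set of middle variables that precede the pivot. There are three cases.

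- If $|E|<m$, then $|P_\star|<k$ and $F_1(P_\star)=F_0(P_\star)=0$. Hence $\Phi\ge-\gamma$.
- Suppose that $|E|>m$, or that $|E|=m$ and $E$ contains a pad. Then $P_\star$ contains $m+1$ non-coin variables of total degree at most $2m+2$. Hence $F_1(P_\star)\ge\nu/\theta$, and $\Phi\ge\delta/\theta-Q-\gamma\ge-\gamma$.
- Otherwise, $E$ consists of $m$ items and $|P_\star|=k$. Then $F_1(P_\star)=\nu\prod_{i\in E}w_i$ and $(1-\gamma)\nu\le F_0(P_\star)\le\nu$.

In the last case, let $h(E)=\prod_{i\in E}w_i+\sum_{i\in E}b_i$. By (7), $\Phi\ge\delta h(E)-c_\star-\gamma$. If the pads come immediately after the pivot, then also $\Phi\le\delta h(E)-c_\star+\gamma$.

*Expanding the product.* The terms of order at least three in $\prod_{i\in E}(1+\varepsilon a_i)$ sum to at most $\sum_{j\ge3}(2V\varepsilon)^j/j!\le\varepsilon^2/8$. With $h_0=m+1-\varepsilon^2V^2/2$, the choice of the $b_i$ gives

$$h(E)=h_0+\frac{\varepsilon^2}2\Bigl(\sum_{i\in E}a_i-V\Bigr)^2+R,\qquad 0\le R\le\frac{\varepsilon^2}8 .$$

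Let $\Phi^*=\delta(h_0+\varepsilon^2/4)-c_\star$, which is at most $-1/4$. If a balanced partition exists, some order has $\Phi\le\Phi^*$. If none exists, then $\Phi\ge\Phi^*+\delta\varepsilon^2/8$ in all three cases. The optimal costs of positive and negative instances are thus separated by a known interval of length $\nu\delta\varepsilon^2/8$.

Finally, replace each zero cost by $\nu\delta\varepsilon^2/(16n)$. This raises the cost of any order by at most half that length, so the two kinds of instances remain separated. ∎

## 4 An exact algorithm for unit costs

The reduction above relies on finely tuned costs. We now take $c_i=1$ for all $i$.

**Theorem 4.** *With unit costs, an optimal order can be computed deterministically in time polynomial in the size of the input.*

For a list $s$ of length $t$, let $W(s)$ be the maximum of $\sum_{l=1}^t\phi(S_l)$ over the orders of $s$. We enumerate the last two tests. If $T$ is the set of the other $n-2$ variables, it remains by (1) to find an order attaining $W(T)$.

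Let $A^-(Z)=\Pr(X_Z=k-2)$ and $B^-(Z)=\Pr(Y_Z=z-2)$. Writing $1-Z$ for the list of complementary probabilities, define

$$\alpha(Z)=\rho_{k-2}(Z),\qquad\beta(Z)=\rho_{z-2}(1-Z),$$

so that $A=\alpha A^-$ and $B=\beta B^-$. By Lemma 1, appending an entry can only increase $\alpha$ and $\beta$. Raising an entry can only increase $\alpha$ and decrease $\beta$.

Since $|T|=n-2$, we have $B(T)=A^-(T)>0$ and $B^-(T)=A(T)>0$. Hence $\alpha(T)\beta(T)=1$. Exchanging the roles of zeros and ones leaves $\phi$ unchanged, so we may assume that

$$\mu:=\beta(T)=1/\alpha(T)\ge1 .$$

Every $Z\subseteq T$ then satisfies $\alpha(Z)\le1/\mu$ and $\beta(Z)\le\mu$.

### 4.1 Maximization over lattices

A function $F$ on a lattice is *supermodular* if $F(x\vee y)+F(x\wedge y)\ge F(x)+F(y)$. Consider the family of all subsets of a finite set that obey given implications between elements and given forced memberships. A rational supermodular function on such a family can be maximized in polynomial time from a value oracle (Grötschel et al., 1988, Section 10.3; Schrijver, 2000).

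Two obstacles prevent a direct application. First, orders do not form a lattice when their sorted prefixes are compared entrywise. Second, (2) gives

$$\partial_u\partial_x\,\phi(Z+u+x)=(1-\alpha(Z))A^-(Z)+(1-\beta(Z))B^-(Z), \tag{8}$$

which can be negative when $\beta(Z)>1$.

Call a set $S\subseteq T$ *safe* if $\beta(S)\le1$. On safe sets, only the first obstacle remains.

**Proposition 5.** *If $S$ is safe, an order attaining $W(S)$ can be computed in polynomial time.*

*Sketch of proof.* We require consecutive prefixes only to interlace, instead of being nested. The resulting arrays, known as Gelfand–Tsetlin patterns, form a lattice. Lascoux and Schützenberger (1996) use their strict version to complete the Bruhat order. The objective is supermodular on this lattice by (8). Since $\phi$ is affine in each entry, any pattern can be rounded to an order without loss. The full proof is in Appendix A. ∎

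### 4.2 Splitting an optimal order

The set $T$ itself need not be safe. We therefore cut an optimal order at its last descent.

**Lemma 6.** *An optimal order of $T$ either has nondecreasing probabilities, or consists of a set $S$ with $D(S)\ge0$, then one variable $y$, then the remaining variables by nondecreasing probability.*

*Proof.* Let $t$ be the largest index with $p_{\sigma(t+1)}>p_{\sigma(t+2)}$, if there is one. Exchanging these two variables changes only $S_{t+1}$. By (2) and optimality, $D(S_t)\ge0$. Take $S=S_t$ and $y=\sigma(t+1)$. ∎

We enumerate $y$ and $t=|S|$, and relabel $T\setminus\{y\}$ as $[N]$ with $p_1\ge\dots\ge p_N$. For a $t$-subset $S$ of $[N]$, let $G(S)$ be the value of the following order: an optimal order of $S$, then $y$, then $[N]\setminus S$ by decreasing index. Thus

$$G(S)=W(S)+\Psi(S),\qquad \Psi(S)=\sum_{l=t+1}^{n-2}\phi(S_l).$$

We will maximize $G$ over families of the form

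$$\mathcal L_f=\bigl\{S\subseteq[N]:\ |S|=t,\ |S\cap[j]|\ge f_j\text{ for all }j\bigr\},\qquad f\in\mathbb Z^N .$$

When nonempty, such a family is a lattice for the pointwise order on the counts $|S\cap[j]|$. If its least element is safe, then so are all its elements, and Proposition 5 evaluates $G$ on the whole family.

**Lemma 7.** *One can list, in polynomial time, nonempty families $\mathcal L_f$ that contain only safe sets and whose union contains every $t$-subset $S$ with $D(S)\ge0$.*

*Sketch of proof.* A set with $D(S)\ge0$ is safe with room to spare. Either $\beta(S)$ is small, or the mode of $X_S$ is far from the relevant boundary. In both cases, the counts $|S\cap[j]|$ can be rounded down coarsely without losing safety. See Appendix D. ∎

### 4.3 Weighted supermodularity

The prefixes that appear in $\Psi$ may be unsafe. Nevertheless, $G$ satisfies a weighted form of supermodularity. Let

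$$\omega(u)=1+(\mu-1)u,\qquad \omega_i=\omega(p_i).$$

If $i\notin S$ and $i+1\in S$, the *promotion* $S^i$ is obtained by replacing $i+1$ with $i$. We write $S^{ij}$ for the result of two promotions.

**Lemma 8.** *Let $S$ be a safe $t$-subset in which promotions $i$ and $j$ are both possible, with $i<j$. Then*

$$\frac{G(S^{ij})-G(S^i)}{\omega_i}\ \ge\ \frac{G(S^j)-G(S)}{\omega_{i+1}}. \tag{9}$$

*Sketch of proof.* For every $Z\subseteq T$, the ratio $D(Z+u)/\omega(u)$ is nondecreasing in $u$. This handles the prefixes that contain both promoted variables. Optimality of the order inside $S$ gives the contribution of the other prefixes the right sign. See Appendix B. ∎

With equal weights, (9) is ordinary supermodularity. The weighted inequality is still enough for efficient maximization.

**Lemma 9.** *Let $\omega_1,\dots,\omega_N$ be positive rationals. Let $G:\mathcal L_f\to\mathbb Q_{\ge0}$ be computable in polynomial time and satisfy (9) throughout $\mathcal L_f\neq\emptyset$. Then $G$ can be maximized in polynomial time.*

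*Sketch of proof.* We encode $S$ as a flow along a lattice path, multiplied by $\omega_i$ at each step $i\in S$. Chains of paths triangulate the resulting flow polytope. Inequality (9) makes the piecewise linear extension of $G$ concave, as happens for the extension of Lovász (1983) in the unweighted case. See Appendix C. ∎

**Algorithm 1.** For each choice of the last two tests:

1. Form $T$, and exchange zeros and ones if needed so that $\beta(T)\ge1$.
2. Record the nondecreasing order of $T$, followed by the last two tests.
3. For each $y\in T$, each $0\le t\le n-4$ and each family $\mathcal L_f$ from Lemma 7, maximize $G$ on $\mathcal L_f$ and record the corresponding full order.

Return the cheapest recorded order.

*Proof of Theorem 4.* The algorithm makes polynomially many choices. Each maximization takes polynomial time by Proposition 5 and Lemmas 8 and 9.

Fix an optimal order, and consider the iteration that chooses its last two tests. By Lemma 6, either step 2 records an optimal order, or $W(T)=G(S)$ for some $y$, $t$ and $S$ with $D(S)\ge0$. In the latter case, $S$ belongs to one of the families of Lemma 7, so step 3 records an optimal order. ∎

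## 5 Conclusion

We showed that optimal non-adaptive evaluation of $k$-of-$n$ functions is NP-hard for general costs and polynomial for unit costs. The enumeration in Lemma 7 gives our algorithm an exponent above $1500$, which we did not try to optimize. A practical exact algorithm remains to be found. Our reduction has an exponentially small gap and uses many distinct costs. It therefore leaves open both the existence of a fully polynomial approximation scheme and the complexity of instances with a fixed number of distinct costs.

## References

- S. Arroues-Paykin, E. Boursier and V. Perchet. Approximating optimal policies in heterogeneous asynchronous multi-player bandits. arXiv:2610.18514, 2026.
- Y. Ben-Dov. Optimal testing procedures for special structures of coherent systems. *Management Science*, 1981.
- J. N. Darroch. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 1964.
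- A. Deshpande, L. Hellerstein and D. Kletenik. Approximation algorithms for stochastic submodular set cover with applications to Boolean function evaluation and min-knapsack. *ACM Transactions on Algorithms*, 2016.
- L. R. Ford and D. R. Fulkerson. Maximal flow through a network. *Canadian Journal of Mathematics*, 1956.
- M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
- D. Gkenosis, N. Grammel, L. Hellerstein and D. Kletenik. The stochastic score classification problem. *ESA*, 2018.
- N. Grammel, L. Hellerstein, D. Kletenik and N. Liu. Algorithms for the unit-cost stochastic score classification problem. *Algorithmica*, 2022.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- H. Kaplan, E. Kushilevitz and Y. Mansour. Learning with attribute costs. *STOC*, 2005.
- F. D. Keles, L. Hellerstein, K. Marwaha, C. Musco and X. Yang. An exact algorithm for the unanimous vote problem. arXiv preprint, 2025.
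- A. Lascoux and M.-P. Schützenberger. Treillis et bases des groupes de Coxeter. *Electronic Journal of Combinatorics*, 1996.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- M. A. Nielsen, L. Rohwedder and K. Schewior. Non-adaptive evaluation of $k$-of-$n$ functions: tight gap and a unit-cost PTAS. arXiv:2507.05877, 2025.
- B. M. Plank and K. Schewior. Simple algorithms for stochastic score classification with small approximation ratios. *SIAM Journal on Discrete Mathematics*, 2024.
- S. Salloum and M. A. Breuer. An optimum testing algorithm for some symmetric coherent systems. *Journal of Mathematical Analysis and Applications*, 1984.
- A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 2000.
- D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.
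- T. Ünlüyurt. Sequential testing problem: a follow-up review. arXiv:2511.15742, 2025.

# Appendix

## A Interlacing patterns

Let $s=(s_1\ge\dots\ge s_t)$ have entries in $(0,1)$. A *pattern* for $s$ is a real array $(\lambda_{l,i})_{1\le i\le l\le t}$ with last row $\lambda_t=s$ and

$$\lambda_{l+1,i}\ge\lambda_{l,i}\ge\lambda_{l+1,i+1}.$$

Its value is $F(\lambda)=\sum_{l=1}^t\phi(\lambda_l)$. Orders of $s$ correspond to the patterns whose rows are nested as multisets.

**Lemma 10.** *Every pattern $\lambda$ for $s$ satisfies $F(\lambda)\le W(s)$. If $\lambda$ is rational, an order of value at least $F(\lambda)$ can be found in polynomial time.*

*Proof.* Cancel the entries common to two consecutive rows $l-1$ and $l$, with multiplicity. The rows interlace exactly when the remaining entries alternate as

$$b_0<d_1<b_1<\dots<d_r<b_r,$$

where the $b_i$ belong to row $l$ and the $d_i$ to row $l-1$. Call $r$ the number of deletions at step $l$. The rows are nested if no step has a deletion.

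Otherwise, let $l$ be the first step with a deletion. Rows $1,\dots,l-1$ are then the prefixes of an order of row $l-1$. In that order, replace one copy of $d_1$ by a number $v\in[b_0,b_1]$, and leave rows $l,\dots,t$ unchanged. After sorting each row, the result is again a pattern.

The chosen copy appears at most once in each row, so $F$ is affine in $v$ by (2). One of the choices $v=b_0$ and $v=b_1$ therefore does not decrease $F$. It removes one deletion at step $l$ and creates none elsewhere. After at most $t^2$ such operations, the rows are nested. ∎

**Lemma 11.** *Let $s^-\le s^+$ be sorted lists of length $t$ with $\alpha(s^+)\le1$ and $\beta(s^-)\le1$. The patterns whose last row lies between $s^-$ and $s^+$ are closed under entrywise maximum and minimum, and $F$ is supermodular on them.*

*Proof.* Both operations preserve the defining inequalities. Row $l$ of such a pattern lies in the box $\prod_{i\le l}[s^-_{i+t-l},s^+_i]$.

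Let $Z$ be a point of this box with two entries deleted. It can be obtained from $s^+$ by deleting and lowering entries, so $\alpha(Z)\le1$. It can also be obtained from $s^-$ by deleting and raising entries, so $\beta(Z)\le1$. By (8), all mixed derivatives of $\phi$ are nonnegative on the box. Each term of $F$ is thus supermodular. ∎

*Proof of Proposition 5.* Let $s$ be the sorted list of $S$. Lemma 11 applies with $s^-=s^+=s$. Restrict it to patterns with entries in $\{s_1,\dots,s_t\}$, which include all orders.

Encode such a pattern by the set of triples $(l,i,j)$ with $\lambda_{l,i}\ge s_j$. The valid sets are described by implications between triples and forced memberships. Maximum and minimum become union and intersection. We can therefore maximize $F$ in polynomial time by the result recalled in Section 4.1. Lemma 10 turns a maximizer into an optimal order. ∎

## B Proof of the weighted inequality

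We prove Lemma 8. Both promotions are possible, so $i+1<j$. The value $G(S)$ depends only on the list of probabilities in $S$. Hence (9) is an equality if $p_i=p_{i+1}$ or $p_j=p_{j+1}$, and we assume neither holds. We prove (9) separately for $\Psi$ and for $W$.

**A single prefix.** Let $Z\subseteq T$. With all quantities on the right evaluated at $Z$,

$$D(Z+u)=(1-u)(A-B^-)+u(A^--B).$$

Since $\omega$ is affine with $\omega(0)=1$ and $\omega(1)=\mu$,

$$\omega(u)^2\,\frac{d}{du}\frac{D(Z+u)}{\omega(u)}=(A^--B)-\mu(A-B^-)=(1-\mu\alpha)A^-+(\mu-\beta)B^-\ge0. \tag{10}$$

**The function $\Psi$.** Promotion $j$ puts $j+1$ in the position previously held by $j$ after $y$. Only the prefixes ending before that position change. They contain exactly one of $i$ and $i+1$, since the other is tested later.

Let $Z_l$ range over those of these prefixes that appear in $\Psi$, with $i,i+1,j,j+1$ removed. The sets $Z_l$ are the same for $S$ and for $S^i$. By (2),

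$$\Psi(S^j)-\Psi(S)=(p_j-p_{j+1})\sum_lD(Z_l+p_{i+1}),$$

$$\Psi(S^{ij})-\Psi(S^i)=(p_j-p_{j+1})\sum_lD(Z_l+p_i).$$

Inequality (9) for $\Psi$ now follows from (10).

**The function $W$.** Let $S'=S\setminus\{i+1,j+1\}$. On the rectangle $\mathcal R=[p_{i+1},p_i]\times[p_{j+1},p_j]$, define $g(u,x)=W(S'+u+x)$. It suffices to show that $g(u,x)/\omega(u)$ is supermodular on $\mathcal R$.

First, $g$ itself is supermodular, by the partial maximization argument of Topkis (1978). The entries $u$ and $x$ occupy fixed coordinates of the sorted list $S'+u+x$. This list lies between those of $S$ and $S^{ij}$, which satisfy $\beta(S)\le1$ and $\alpha(S^{ij})\le1$. Take optimal patterns at two points of $\mathcal R$. Their maximum and minimum are patterns at the maximum and minimum of the two points. Lemmas 11 and 10 then give the claim.

Next, $g$ is the maximum of finitely many polynomials $g_\sigma$, one for each order of $S'+u+x$. Fix an interior point of $\mathcal R$, so that $u>x$, and an order $\sigma$ that is optimal there. By (2),

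$$\partial_xg_\sigma=K+\sum_{l:\ u,x\in S_l}D(Z_l+u),\qquad K=\sum_{l:\ x\in S_l,\ u\notin S_l}D(Z_l),$$

where $Z_l\subseteq T$ now denotes $S_l$ without the entries $u$ and $x$.

If $u$ precedes $x$, then $K=0$. Otherwise, exchanging them changes $g_\sigma$ by $(u-x)K$, so optimality gives $K\le0$. The number $K$ does not depend on $u$, and $\omega'=\mu-1\ge0$. Together with (10), this yields

$$\partial_u\partial_x(g_\sigma/\omega)\ge0\quad\text{at every interior point where $\sigma$ is optimal.} \tag{11}$$

It remains to account for the points where the optimal order changes. A continuous function on a rectangle is supermodular if and only if its mixed derivative, in the sense of distributions on the interior, is a nonnegative measure. In particular, $\partial_u\partial_xg$ is a nonnegative measure. As $g$ is Lipschitz, $\partial_xg$ is a bounded function, and

$$\partial_u\partial_x(g/\omega)=\frac{\partial_u\partial_xg}{\omega}-\frac{\omega'}{\omega^2}\,\partial_xg. \tag{12}$$

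Let $\Sigma$ be the set of points where two non-identical polynomials $g_\sigma$ agree. It is closed and has Lebesgue measure zero. Outside $\Sigma$, the function $g$ is locally a single $g_\sigma$, so the measure (12) is nonnegative there by (11). On $\Sigma$, its second term has no mass and its first term is nonnegative. Hence $g/\omega$ is supermodular. Evaluating it at the four corners of $\mathcal R$ gives (9) for $W$. ∎

## C Maximization under the weighted inequality

We prove Lemma 9. Write $\mathcal L=\mathcal L_f$.

**The polytope.** Identify $S\in\mathcal L$ with the path through the nodes $(j,|S\cap[j]|)$, for $0\le j\le N$. Consider the union of these paths. The constraints defining $\mathcal L$ concern single nodes, so every path from $(0,0)$ to $(N,t)$ in this graph belongs to $\mathcal L$.

Give an edge at step $j$ the *gain* $\omega_j$ if it goes up, and the gain $1$ otherwise. Let $P$ be the set of nonnegative edge vectors such that:

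- the outflow of $(0,0)$ is one;
- at each intermediate node, the outflow equals the sum of the incoming values multiplied by their gains.

Each $S$ defines a point $v(S)\in P$. It has value $\prod_{i\in S,\,i<j}\omega_i$ on the $j$-th edge of the path of $S$, and is zero elsewhere.

**Chains triangulate $P$.** We use the uppermost-path rule for planar flows (Ford and Fulkerson, 1956). Given $x\in P$, start at the source and always follow the highest edge of positive value. By conservation, this walk reaches the sink along a path $S$. Two paths cannot cross without sharing a node, so $S$ lies above every path in the support of $x$.

Subtract the largest multiple of $v(S)$ that keeps the vector nonnegative, and repeat. Each round preserves conservation and removes an edge from the support. In polynomial time, we thus write $x$ as a convex combination of points $v(S)$ over a chain of $\mathcal L$.

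This representation is unique. In any representation over a chain with positive coefficients, the top element must be the uppermost path of the support. That element has an edge used by no lower element of the chain. Its coefficient is therefore the largest feasible multiple, and we conclude by induction.

It follows that chains span simplices, and that two such simplices intersect in the face spanned by their common elements. They therefore triangulate $P$. Let $\widehat G$ be the continuous function that is affine on each simplex and satisfies $\widehat G(v(S))=G(S)$.

**Concavity.** The family $\mathcal L$ is upward closed and has a least element. Its covering relations are the promotions, each of which lowers the sum of the elements by one. All maximal chains thus have the same length, and their simplices have the dimension of $P$.

If two of these simplices share a facet, their chains differ in exactly one element. One chain then contains $S,S^i,S^{ij}$ and the other contains $S,S^j,S^{ij}$, with $i+1<j$. Promotion $j$ changes only edges at steps $j$ and later. Promotion $i$ multiplies the values at all these steps by $\omega_i/\omega_{i+1}$. Hence

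$$\frac{v(S^{ij})-v(S^i)}{\omega_i}=\frac{v(S^j)-v(S)}{\omega_{i+1}}.$$

Let $\ell$ be an affine function that agrees with $\widehat G$ on the first simplex. This identity and (9) give

$$\ell(v(S^j))=G(S)+\frac{\omega_{i+1}}{\omega_i}\bigl(G(S^{ij})-G(S^i)\bigr)\ge G(S^j).$$

So $\widehat G\le\ell$ on the second simplex, which means that $\widehat G$ is concave across the common facet. A generic segment in $P$ passes between maximal simplices only through facets, so $\widehat G$ is concave along it. By continuity, $\widehat G$ is concave on $P$.

**Optimization.** The set $\{(x,\eta):x\in P,\ 0\le\eta\le\widehat G(x)\}$ is a polytope. Its vertices are among the points $(v(S),0)$ and $(v(S),G(S))$, which have polynomial bit size.

This polytope has a polynomial-time separation oracle. We first check the explicit constraints $x\in P$ and $\eta\ge0$. We then compute the chain of $x$, extend it to a maximal chain, and solve for an affine function $\ell$ interpolating $G$ on that chain. By concavity, $\ell\ge\widehat G$ on $P$, with equality at $x$. If $\eta>\ell(x)$, this gives a violated valid inequality. Otherwise, the point is feasible.

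Exact linear optimization over a rational polytope whose vertices have polynomial bit size reduces in polynomial time to separation (Grötschel et al., 1988, Theorem 6.4.9). We can thus compute a maximizer $x$ of $\widehat G$. The best set in the chain of $x$ maximizes $G$. ∎

## D Covering by lattices of safe sets

We prove Lemma 7. Let $a=t-z+1$. If $a<0$, every $t$-subset has $\beta=0$, and $f=0$ suffices. Assume $a\ge0$. A $t$-subset $S$ then has $B(S)=\Pr(X_S=a)>0$, and it is safe if and only if $\rho_a(S)\ge1$.

We describe two polynomial-size lists of vectors $f$. The algorithm keeps those for which $\mathcal L_f$ is nonempty and has a safe least element. It suffices to show that every $S^*$ with $D(S^*)\ge0$ lies in some listed $\mathcal L_f$ all of whose elements are safe.

Fix such an $S^*$. Write $\rho_j=\rho_j(S^*)$ and $r=k-1-a=n-1-t$. Then

$$\prod_{j=a}^{a+r-1}\rho_j=\frac{A(S^*)}{B(S^*)}\ge1. \tag{13}$$

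In particular, these $r$ ratios are positive, and the largest of them, $\rho:=\rho_a$, is at least $1$.

With $o_i=p_i/q_i$, define the nonincreasing function

$$m_S(\tau)=\sum_{i\in S}\frac{o_i}{o_i+\tau},\qquad \tau>0 .$$

It is the mean of $X_S$ after all odds are divided by $\tau$. This operation also divides each $\rho_j(S)$ by $\tau$. We write $m=m_{S^*}$.

### Case 1: $\rho\le768$

Let $d\ge1$ be the number of ratios in (13) that are at least $1$. We claim that $r\le1540\,d$. This is clear if $d=r$, so assume $d<r$.

Let $d'$ be the number of ratios in (13) that are at least $1/\rho$. At most $d$ ratios are smaller than $1/\rho$, since otherwise the product would be below $1$. Thus $r\le d+d'$.

Every mode of a sum of independent Bernoulli variables is within distance $1$ of its mean (Darroch, 1964). Dividing the odds by $\rho_j>0$ makes both $j$ and $j+1$ modes, so $j\le m(\rho_j)\le j+1$. Using $\rho_{a+d}<1$ and $\rho_{a+d'-1}\ge1/\rho$, we obtain

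$$m(\rho)\ge a,\qquad m(1)\le a+d+1,\qquad m(1/\rho)\ge a+d'-1 .$$

For every $o>0$,

$$\frac{o}{o+1/\rho}-\frac o{o+1}=\frac{o+\rho}{\rho o+1}\Bigl(\frac o{o+1}-\frac o{o+\rho}\Bigr)\le\rho\Bigl(\frac o{o+1}-\frac o{o+\rho}\Bigr).$$

Summing over $S^*$ gives $m(1/\rho)\le m(1)+\rho\,(m(1)-m(\rho))$. Hence $d'-1\le(1+\rho)(d+1)$, and $r\le(2+\rho)(d+1)\le1540\,d$, as claimed.

Now let $g_j=|[j]\setminus S^*|$, which is at most $N-t<r$. Set

$$f_j=j-d\lfloor g_j/d\rfloor-(d-1).$$

The sequence $\lfloor g_j/d\rfloor$ is nondecreasing, with values in $\{0,\dots,1539\}$. Our first list consists of the $O(n^{1540})$ vectors $f$ obtained from all such sequences and all $d\le n$.

We have $|S^*\cap[j]|-(d-1)\le f_j\le|S^*\cap[j]|$. The second inequality gives $S^*\in\mathcal L_f$. By the first, for any $S\in\mathcal L_f$, the $i$-th largest probability in $S$ is at least the $(i+d-1)$-th largest in $S^*$.

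Let $S^\circ$ be $S^*$ without its $d-1$ largest entries. Lemma 1 gives

$$\rho_a(S)\ge\rho_a(S^\circ)\ge\rho_{a+d-1}(S^*)\ge1,$$

so $S$ is safe.

### Case 2: $\rho>768$

For $c\in\mathbb Z$, let $H_c(S)$ be the number of $i\in S$ with $o_i\ge4^c$, and let $H_c=H_c(S^*)$. Let $\lambda_c$ be the result of rounding $H_c-H_2$ down to the grid $\{0,\pm1,\pm2,\pm4,\pm8,\dots\}$. With $J=\lceil\log_4n\rceil+5$, impose the constraints

$$H_c(S)\ge H_2+\lambda_c\qquad\text{for }|c|\le J. \tag{14}$$

The probabilities are sorted, so these constraints define a family $\mathcal L_f$, and it contains $S^*$. The sequence $(\lambda_c)_{|c|\le J}$ is monotone, has length $O(\log n)$, and takes values in a fixed set of size $O(\log n)$. There are $2^{O(\log n)}$ such sequences and at most $n+1$ values of $H_2$. These choices give our second list.

Let $S$ satisfy (14). Define

$$u_c=\frac{4^c}{4^c+64},\qquad v_c=\frac{4^c}{4^c+4}.$$

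The increments $\Delta u_c=u_c-u_{c-1}$ are positive and sum to one over $\mathbb Z$, and so do the increments $\Delta v_c$. If $4^c\le o<4^{c+1}$, then $o/(o+256)\le u_c$ and $o/(o+4)\ge v_c$. Therefore

$$m(256)\le H_2+\sum_c(H_c-H_2)\Delta u_c,\qquad m_S(4)\ge H_2+\sum_c(H_c(S)-H_2)\Delta v_c. \tag{15}$$

Direct computation gives $\Delta v_c/\Delta u_c=\psi_c\psi_{c-1}$, where $\psi_c=\frac{4^c+64}{4(4^c+4)}$. The sequence $\psi$ is decreasing, with $\psi_1=17/8$, $\psi_2=1$ and $\psi_3=8/17$. Consequently:

- for $c\le2$, we have $H_c-H_2\ge0$, $\lambda_c\ge(H_c-H_2)/2$ and $\Delta v_c\ge2\Delta u_c$;
- for $c\ge3$, we have $H_c-H_2\le0$, $\lambda_c\ge2(H_c-H_2)$ and $\Delta v_c\le\Delta u_c/2$.

In both cases, $\lambda_c\Delta v_c\ge(H_c-H_2)\Delta u_c$. The terms with $|c|>J$ in the two sums of (15) have total absolute value at most $69n4^{-J}<1/6$. Combining this with (14), we get

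$$m_S(4)>m(256)-\tfrac16. \tag{16}$$

A distribution on the nonnegative integers whose successive probability ratios are at most $\kappa<1$ is stochastically dominated by a geometric distribution. Its mean is thus at most $\kappa/(1-\kappa)$. We apply this twice.

Divide the odds of $S^*$ by $256$. All ratios of index at most $a$ are then at least $3$. Conditionally on $X\le a+1$, the variable $a+1-X$ therefore has mean at most $1/2$. Hence $m(256)\ge a+1/2$, and (16) gives $m_S(4)>a+1/3$.

Suppose that $\rho_a(S)<1$, and divide the odds of $S$ by $4$. All ratios of index at least $a$ are then below $1/4$. Conditionally on $X\ge a$, the variable $X-a$ has mean at most $1/3$. This gives $m_S(4)\le a+1/3$, a contradiction. Hence $S$ is safe. ∎
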